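# Tight Bounds on the Power of Lower Bound Pruning with Restarts in Rectangular Branch and Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm of Zhang, Li and Liu for generalized linear fractional programming discards regions on which the objective lies below the current lower bound. This paper determines how much such pruning can shrink the smallest search tree, for rectangular branching and monotone convex relaxations. There is no gain if all constraints are linear or if the search is never restarted. Suppose that the search is run $k$ times, that only the lower bound is passed on, and that the runs have $N$ leaves in total. Then one tree without this pruning needs at most $N^{\lfloor\log_2k\rfloor+1}$ leaves, and at most $N^{(1/4+o(1))\log_2N}$ leaves whatever $k$ is. Examples with a linear objective, linear constraints and one sum-of-linear-ratios constraint show that both exponents are optimal when the bound is added to the relaxation as a cut. For the original rule, which tests whole boxes, the first exponent is still optimal for every fixed $k$, and the second is optimal up to a factor of four.**

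***Index Terms*—Generalized linear fractional programming; Branch and bound; Pruning technique; Restart; Tree size.**

## I. Introduction

We study branch and bound for the problem

$$\text{P}\left\{\begin{array}{lll} v= & \min & \Phi(x)\\ & \text{s.t.} & x\in F\subseteq D=\{x\in H^0\mid Ax\le b\},\end{array}\right.$$

where $H^0\subset R^n$ is a compact box, $F$ is nonempty and closed, and $\Phi$ is continuous on $D$. If $F=D$ and $\Phi$ is a weighted sum of linear ratios, then P is the generalized linear fractional programming problem (GLFP), which is NP-hard [2]. Its versions with nonlinear constraints [3] and 0–1 programs also have the form P.

Zhang, Li and Liu [1] solve GLFP by enclosing $\Phi$ on each box between affine functions $\Phi^l\le\Phi\le\Phi^u$, with no new variables. They use two pruning techniques. The first removes slabs on which $\Phi^l$ exceeds the best known value. The second [1, Theorem 3] removes slabs on which $\Phi^u$ is *smaller* than the current global lower bound. It thus feeds a conclusion drawn from the whole tree back into each node. We ask how much this feedback can achieve with the best possible overestimator and branching.

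Reduction by the upper bound is standard [4,5], and its limits were analyzed in [6]. Raising a lower bound in stages is known as destructive improvement [7], and it was recently combined with branch and bound in [8]. Exponential lower bounds for single trees were proved in [9,10]. For unsatisfiable formulas, restarts that retain nothing do not shorten the best tree search [11], whereas retaining all derived clauses can shorten it almost exponentially [12]. To our knowledge, the intermediate case, in which only the objective bound is retained, has not been analyzed. Simply overlaying $k$ trees of total size $N$ gives only the bound $N^k$.

Our results, for monotone convex relaxations, are as follows. Logarithms are to base 2.

1. With linear constraints, or without restarts, lower bound pruning does not shrink the smallest tree.
2. Any $k$ runs of total size $N$ can be merged into one ordinary tree of size at most $\min\{N^{\lfloor\log k\rfloor+1},N^{(1/4+o(1))\log N}\}$.
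3. With one nonconvex fractional constraint, both exponents are attained when the bound is used as a cut. Thus remembering a single number can give a superpolynomial saving.
4. The box test of [1] already attains the first exponent for every fixed $k$. It attains the second with $1/16$ in place of $1/4$; we do not determine its exact constant.

Several tools are borrowed. Binary search along a sequence of proved statements is familiar from proof complexity [13], and we combine it with the weighted search of Gilbert and Moore [14]. The examples use the cropped cube inequalities studied in [9,10] and the unbalanced effect of variable branching on special ordered sets [15]. Our counting of leaves is in the spirit of the asymmetric Prover–Delayer game [16].

Section II fixes the model. Section III formalizes the pruning technique and proves result 1. Section IV gives the merging algorithm, and Section V gives the examples.

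## II. Relaxations and search trees

A *box* is a product of intervals, not necessarily closed. A *branching* covers one side of a box by two subintervals and so produces two child boxes. A *tree* is built from the root $H^0$ by finitely many branchings, and its *size* is its number of leaves. Cutting a slab off a box counts as a branching in which the slab becomes a leaf. One pruning pass through the coordinates therefore adds $O(n)$ leaves.

A *relaxation scheme* assigns to each box $H$ a convex set $R(H)$ and a function $\Phi^l_H$ such that

$$F\cap H\subseteq R(H)\subseteq D\cap H,\qquad \Phi^l_H\le\Phi\ \text{ on }R(H).$$

Put $LB(H)=\inf\{\Phi^l_H(x)\mid x\in R(H)\}$, with $\inf\emptyset=+\infty$.

Throughout, the scheme is *monotone*: $G\subseteq H$ implies $R(G)\subseteq R(H)$ and $\Phi^l_G\ge\Phi^l_H$ on $R(G)$. Any scheme becomes monotone if each box may use the relaxations of all boxes containing it, by intersecting the sets and taking the supremum of the estimators. For a nonmonotone scheme, our statements apply to this strengthened version.

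A tree is a *plain tree for $\tau$* if $LB(H)\ge\tau$ at every leaf $H$. Such a tree proves $v\ge\tau$. Ordinary branch and bound with tolerance $\epsilon$ and final upper bound $UB$ produces one for $\tau=UB-\epsilon$, also when it uses the first pruning technique of [1]. Let $\sigma(\tau)$ be the least size of a plain tree for $\tau$.

## III. Pruning technique

Let $-\infty\le L<L'<\infty$. A tree is a *run from $L$ to $L'$* if every leaf $H$ satisfies

$$x\in R(H),\ \ \Phi(x)\ge L\quad\Longrightarrow\quad\Phi^l_H(x)\ge L'.\tag{1}$$

If $v\ge L$, such a run proves $v\ge L'$. Condition (1) allows the known bound to be imposed exactly. Hence it covers every slab on which an overestimator satisfies $\Phi^u<L$, and every box that is fathomed after the cut $\Phi^u\ge L$ is added to its relaxation.

A *chain for $\tau$* consists of numbers $-\infty=L_0<L_1<\dots<L_k=\tau$ and runs $T_j$ from $L_{j-1}$ to $L_j$. Its size is $N=S_1+\dots+S_k$, where $S_j$ is the size of $T_j$.

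For affine $\Phi$, with $\Phi^l=\Phi^u=\Phi$, we distinguish two forms of the technique. The *cut form* allows all leaves satisfying (1). The *box form* requires each leaf to satisfy either $LB(H)\ge L'$ or $\Phi<L$ on all of $H$. The latter is the test of [1, Theorem 3].

**Theorem 1.** (a) Let $T$ be a run from $L$ to $L'$ and $T'$ a run from $L'$ to $L''$. If $T'$ arises from $T$ by zero or more further branchings, then $T'$ is a run from $L$ to $L''$.

(b) If $F=D$, the last tree of every chain for $\tau$ is a plain tree for $\tau$.

**Proof.** (a) Each leaf $H$ of $T'$ lies in a leaf of $T$. Let $x\in R(H)$ and $\Phi(x)\ge L$. Monotonicity and (1) for $T$ give $\Phi(x)\ge L'$. Then (1) for $T'$ gives $\Phi^l_H(x)\ge L''$.

(b) Here $R(H)\subseteq F$, and the earlier runs show that $\Phi\ge L_{k-1}$ on $F$. So (1) for $T_k$ says that $LB(H)\ge\tau$. ∎

Consider a search that prunes with its running lower bound, and record its tree whenever that bound rises. This gives a chain of nested trees, which collapses to one run by part (a). A search without restarts therefore ends with a plain tree, and a search with $k-1$ restarts gives a chain of at most $k$ runs.

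In particular, the rule may help the algorithm of [1] to find good cutting points, but there it cannot beat the smallest plain tree. A gain needs both restarts and constraints beyond $Ax\le b$. The following fact limits that gain.

**Lemma 1.** Every leaf $H$ of a run from $L$ to $L'$ is *high*, meaning $LB(H)\ge L'$, or *low*, meaning $\Phi<L$ on $R(H)$.

**Proof.** Since $R(H)$ is convex and $\Phi$ is continuous, $\Phi(R(H))$ is an interval, possibly empty. By (1) it misses $[L,L')$. So either $\Phi<L$ on $R(H)$ or $\Phi\ge L'$ on $R(H)$. In the second case (1) applies to every point of $R(H)$. ∎

Conversely, high and low leaves both satisfy (1).

## IV. Merging algorithm and its complexity

Fix a chain $T_1,\dots,T_k$ of size $N\ge2$, and put $\Lambda=\log N$.

### A. Selection rule

A *selection rule* starts with $I=\{1,\dots,k\}$. While $I\ne\emptyset$, it picks some $j\in I$ and is told to continue with either $I_{<j}=\{i\in I\mid i<j\}$ or $I_{>j}=\{i\in I\mid i>j\}$. Its *cost* is the maximum, over all sequences of answers, of the product of the sizes $S_j$ picked.

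**Lemma 2.** There is a selection rule of cost at most $N^{\lfloor\log k\rfloor+1}$, and there is one of cost at most $2^{(\Lambda+4\sqrt\Lambda+3)^2/4}$.

**Proof.** Picking medians empties $I$ within $\lfloor\log k\rfloor+1$ steps, which gives the first bound.

For the second, put $\Delta=\sqrt\Lambda$, and call $\lfloor(\log S_j)/\Delta\rfloor$ the *class* of $j$. Every class is at most $\Delta$. Write $S(I)=\sum_{j\in I}S_j$. The rule works in phases.

At the start of a phase, let $c$ be the least class in $I$, and let $j_1<\dots<j_m$ be the members of $I$ of that class. They divide the rest of $I$ into intervals $I_0,\dots,I_m$, possibly empty. Put

$$\omega_h=S(I_h)+2^{c\Delta},\qquad \omega=\sum_{h=0}^m\omega_h\le S(I)+2^{c\Delta}\le2S(I).$$

We now search as in [14]. Divide $[0,1)$ into consecutive intervals of lengths $\omega_h/\omega$, with midpoints $\mu_h$. Halve $[0,1)$ repeatedly until the current part contains only one midpoint. If a halving separates two remaining midpoints $\mu_{h-1}$ and $\mu_h$, pick $j_h$ and keep the half indicated by the answer. Otherwise keep the half that contains the midpoints.

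All other midpoints are farther than $\omega_h/(2\omega)$ from $\mu_h$. Hence a phase that ends with $I_h$ makes at most

$$\lceil\log(\omega/\omega_h)\rceil+1\le\log\big(S(I)/\omega_h\big)+3\tag{2}$$

picks. If $I_h\neq\emptyset$, the next phase starts with $I_h$, whose least class is larger.

Fix a sequence of answers, and now let $c$ be the class of the last phase. There are at most $c+1\le\Delta+1$ phases. We have $S(I_h)\le\omega_h$ in every phase, and $\omega_h=2^{c\Delta}$ in the last one. So the bounds (2) telescope, and the total number of picks is at most

$$\Lambda-c\Delta+3\Delta+3=B-\xi,$$

where $B=\Lambda+4\Delta+3$ and $\xi=(c+1)\Delta$. Each index picked has $\log S_j<\xi$. The logarithm of the product is therefore at most $\xi(B-\xi)\le B^2/4$. ∎

### B. Merging algorithm

**Algorithm statement**

**Step 1.** Choose a selection rule. Create the root $H^0$ with label $\{1,\dots,k\}$.

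**Step 2.** If all leaves have empty labels, stop. Otherwise take a leaf $G$ with label $I\ne\emptyset$. Let $j\in I$ be the index that the rule picks after the answers leading to $G$.

**Step 3.** Attach to $G$ a copy of $T_j$ in which every box is intersected with $G$.

**Step 4.** For each leaf $H$ of $T_j$, give $G\cap H$ the label $I_{>j}$ if $H$ is high, and the label $I_{<j}$ otherwise. Return to Step 2.

### C. Complexity analysis

**Theorem 2.** For a monotone relaxation scheme, if there is a chain for $\tau$ with $k$ runs and size $N\ge2$, then

$$\sigma(\tau)\le N^{\lfloor\log k\rfloor+1}\qquad\text{and}\qquad\log\sigma(\tau)\le\tfrac14\big(\log N+4\sqrt{\log N}+3\big)^2.$$

**Proof.** Step 3 replaces one leaf by $S_j$ leaves with smaller labels. By induction on the length of the label, the size of the final tree is at most the cost of the rule. By Lemma 2, it remains to show that this tree is plain.

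Let $G$ be a final leaf. On its path, let $i$ be the largest index answered "high", with $i=0$ if there is none. If $i=k$, then $G$ lies in a high leaf of $T_k$, and $LB(G)\ge\tau$ by monotonicity.

Let $i<k$. Then $\Phi\ge L_i$ on $R(G)$, trivially so when $i=0$. Since the label of $G$ is empty, $i+1$ was picked and was not answered "high". By Lemma 1, $G$ lies in a low leaf of $T_{i+1}$, so $\Phi<L_i$ on $R(G)$. Hence $R(G)=\emptyset$ and $LB(G)=+\infty$. ∎

## V. Examples

All examples have $H^0=[0,1]^n$, an affine objective, and the single nonlinear constraint

$$\sum_{j=1}^n\Big(2-x_j-\frac2{1+x_j}\Big)\le0.\tag{3}$$

The $j$th summand equals $x_j(1-x_j)/(1+x_j)$, so $F=D\cap\{0,1\}^n$. On a closed box, the linearization of [1] leaves affine terms unchanged and replaces each summand of (3) by its chord. The chords are nonnegative, so the relaxed constraint forces each of them to vanish. This gives the monotone scheme

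$$R(H)=D\cap\operatorname{conv}\big(H\cap\{0,1\}^n\big),\qquad\Phi^l_H=\Phi,\tag{4}$$

which we use for all boxes. No convex relaxation of constraint (3) alone is stronger.

**Theorem 3.** For each statement below there is a family of such problems with $v=1$ which, for every $\tau\in(0,1]$, has chains for $\tau$ of sizes $N\to\infty$ with the stated properties. In (a) and (b), $k\ge2$ is fixed and $r=\lfloor\log k\rfloor$.

(a) The chains have cut form and at most $k$ runs, and $\sigma(\tau)=\Omega(N^{r+1})$.

(b) The chains have box form and at most $k$ runs, and $\sigma(\tau)=\Omega\big((N/\log^2N)^{r+1}\big)$.

(c) The chains have cut form, and $\sigma(\tau)\ge N^{(1/4-o(1))\log N}$.

(d) The chains have box form, and $\sigma(\tau)\ge N^{(1/16-o(1))\log N}$.

In each case the numbers of variables and constraints are polynomial in $N$.

### A. Construction

Fix integers $r,u\ge1$ and $q\ge2$, and put $t=q^u$. All words below are binary. We write $|\nu|$ for the length of a word and $[\nu]$ for the number it represents.

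Give each word $\nu$ with $|\nu|<r$ a positive integer weight $a_\nu$, and let $W$ be the sum of the weights. For $|\pi|=r$ put

$$V(\pi)=-\sum\{a_\nu\mid \nu0\text{ is a prefix of }\pi\}\in[-W,0].$$

We require that $V(\pi)$ increase strictly with $[\pi]$. For a shorter word, put $V(\nu)=V(\nu0\cdots0)$, and let $V_0=V(0\cdots0)$. We use two choices.

**Example 1.** Take $u=1$, $q=t$ and $a_\nu=2^{r-1-|\nu|}$. Then $V(\pi)=[\pi]-2^r+1$ and $W=r2^{r-1}$.

**Example 2.** Take $q=2$ and $a_\nu=2^{2^r-[\nu10\cdots0]}$, where the word is padded to length $r$. These weights are distinct powers of two. If $\nu1$ and $\rho0$ are prefixes of $\pi$, then $[\nu10\cdots0]\le[\pi]<[\rho10\cdots0]$, so $a_\rho<a_\nu$. Therefore

$$V(\pi)\ge1-a_\nu\quad\text{whenever }\nu1\text{ is a prefix of }\pi.\tag{5}$$

Since $V(\pi)\le-a_\nu$ whenever $\nu0$ is a prefix of $\pi$, the function $V$ increases strictly.

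Put $M=2uqW$. The problem has one variable $s$, and one *block* of variables for each word $\nu$ with $|\nu|\le r$. The block consists of

$$z^\nu_{gl}\ \ (0\le g\le u,\ 1\le l\le t),\qquad y^\nu_{gl}\ \ (1\le g\le u,\ 1\le l\le M).$$

The variables $y^\nu_{g1},\dots,y^\nu_{gM}$ form its *group* $g$. We use the abbreviations

$$Z^\nu_g=\sum_lz^\nu_{gl},\qquad\beta_\nu=Z_0^\nu,\qquad f=-\frac1M\sum_{|\nu|<r}a_\nu\sum_{g,l}y^\nu_{gl},$$

and, for $|\nu|\le r+1$,

$$e_\nu=\sum_{\rho0\text{ prefix of }\nu}\beta_\rho+\sum_{\rho1\text{ prefix of }\nu}(1-\beta_\rho).$$

The objective is $\Phi=f+(1-V_0)s$. The polytope $D\subseteq[0,1]^n$ is defined by

$$\sum_{g=0}^uZ_g^\nu=1\qquad(|\nu|\le r),\tag{6}$$

$$y^\nu_{gl}\ge Z^\nu_g-e_\nu\qquad(|\nu|\le r,\ 1\le g\le u,\ 1\le l\le M),\tag{7}$$

$$f\ge V(\nu)-\tfrac12(1-s)-We_\nu\qquad(|\nu|\le r),\tag{8}$$

$$s+e_\lambda\ge\tfrac12\qquad(|\lambda|=r+1).\tag{9}$$

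At a 0–1 point satisfying (6), the bits $\beta_\nu$ trace a path that starts at the empty word and moves from $\nu$ to $\nu\beta_\nu$. We have $e_\nu=0$ on this path and $e_\nu\ge1$ off it. So (9) forces $s=1$ on $F$.

When $s=1$, inequality (8) for the empty word gives $\Phi\ge1$. Equality holds at the feasible point with $s=1$ and $z^\nu_{11}=1$ in every block, in which the $y$-variables equal to 1 are exactly those of group 1 in the blocks on the path. Hence $v=1$.

The idea is that the $z$-variables make a bit expensive to learn but cheap to confirm, and each run confirms one guessed path. The $y$-variables let a whole box have a low objective value. The slack $\frac12$ in (8) prevents a plain tree from reading the bits off the $y$-variables cheaply.

### B. Size of plain trees

Consider 0–1 points of one block with exactly one $z$-variable equal to 1. Such a point is

- *quiet* if at most $uq$ of its $y$-variables equal 1;
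- of *type 1* if it is quiet and $Z_0=1$;
- of *type 0* if $Z_g=1$ for some $g\ge1$, all variables of group $g$ equal 1, and at most $uq$ other $y$-variables equal 1.

A box $C$ in the space of one block is *mixed* if it contains points of both types. It is *live* if it contains a quiet point and a point of some type, possibly the same point. Every mixed box is live.

Let $\varphi(C)$ be the least number of live leaves in a tree with root $C$ whose inner nodes are exactly its mixed nodes. Such a tree exists: separate the 0–1 points coordinate by coordinate, and stop at boxes that are not mixed.

If $C$ is not mixed, then $\varphi(C)$ is 1 or 0 according as $C$ is live or not. If $C$ is mixed, then $\varphi(C)\ge1$, because a point of type 1 lies in a live leaf. Moreover, every branching of a mixed $C$ into $C'$ and $C''$ satisfies

$$\varphi(C)\le\varphi(C')+\varphi(C'').\tag{10}$$

**Lemma 3.** The unit cube $C$ of a block has $\varphi(C)\ge t$.

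**Proof.** Take a tree as in the definition of $\varphi$. A branching either passes all 0–1 points of its box to some child, or fixes a previously free variable to 0 in one child and to 1 in the other. Call the second kind a *query*.

For each $c\in\{0,\dots,q-1\}^u$ we follow a path from the root. At a branching of the first kind, go to a child, chosen once for all $c$, that keeps all 0–1 points. Answer every $z$-query by 0. In group $g$, answer the first $c_g$ queries by 1 and all later ones by 0. Fewer than $uq$ answers on the path are 1.

Call a query of $z_{gl}$ *useful* if $g=0$ or if group $g$ has not yet received the answer 0. At a useful query, the child with $z_{gl}=1$ contains a quiet point, obtained by setting all free variables to 0. If $g=0$, this point has type 1. If $g\ge1$, filling group $g$ with ones gives a point of type 0 in the same child. The child is thus live and not mixed, so it is a live leaf. If some path has $t$ useful queries, we are done.

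Suppose that every path has fewer than $t$ useful queries. At the leaf of a path, some $z_{0l}$ is then free, so the leaf contains a point of type 1 and is live. If some group $g$ had received no answer 0, all queries of the variables $z_{gl}$ would have been useful, and one of these variables would be free. The leaf would then contain a point of type 0 and be mixed, which is impossible.

So every group $g$ has received an answer 0, and hence exactly $c_g$ answers 1. Thus the leaf determines $c$, and there are at least $q^u=t$ live leaves. ∎

**Lemma 4.** For every $\tau\in(0,1]$ we have $\sigma(\tau)\ge t^{r+1}$.

**Proof.** Let $|\lambda|=r+1$. Call a 0–1 point a *$\lambda$-point* if $s=0$, block $\nu$ has type $\alpha$ whenever $\nu\alpha$ is a prefix of $\lambda$, and all other blocks are quiet.

A $\lambda$-point satisfies (6) and (7). If $\pi$ is the prefix of $\lambda$ of length $r$, it also satisfies

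$$f\ge V(\pi)-Wuq/M=V(\pi)-\tfrac12.$$

This implies (8), because $V(\nu)\le V(\pi)$ for prefixes $\nu$ of $\pi$, and $V(\nu)-We_\nu\le-W\le V(\pi)$ for all other $\nu$.

For $\lambda\ne\lambda'$, the midpoint of a $\lambda$-point and a $\lambda'$-point satisfies (9) as well, and it has $\Phi\le0<\tau$. By (4), no leaf of a plain tree for $\tau$ contains both points.

Now fix such a tree. Let $H$ be a node, with block boxes $C_\nu$. Let $\rho$ be a word of length $r+1-m$, where $0\le m\le r+1$, and let $E(\rho)$ be the set of the $2^m-1$ blocks that have $\rho$ as a prefix. Say that $H$ *supports* $\rho$ if

- the $s$-side of $H$ contains 0;
- $C_\nu$ contains a point of type $\alpha$ whenever $\nu\alpha$ is a prefix of $\rho$;
- $C_\nu$ is mixed for all $\nu\in E(\rho)$;
- every other $C_\nu$ contains a quiet point.

Let $P(H,\rho)$ be the product of the $m$ smallest numbers $\varphi(C_\nu)$ with $\nu\in E(\rho)$. We claim that if $H$ supports $\rho$, then the subtree at $H$ has at least $P(H,\rho)$ leaves. We use induction on the size of this subtree, for all $\rho$ at once.

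The claim is trivial for $m=0$. If $m\ge1$, then $H$ contains a $\lambda$-point for every $\lambda$ extending $\rho$, so $H$ is not a leaf. If $H$ branches on $s$ or on a block outside $E(\rho)$, one child supports $\rho$ with the same product, and the claim follows.

Suppose that $H$ branches on a block $\nu\in E(\rho)$. Let $H'$ be a child, with box $C'$ in that block, and put $\kappa=\varphi(C')/\varphi(C_\nu)$. We show that the subtree at $H'$ has at least $\min\{1,\kappa\}P(H,\rho)$ leaves.

(i) If $C'$ is not live, then $\kappa=0$ and there is nothing to prove.

(ii) If $C'$ is mixed, then $H'$ supports $\rho$. One of the numbers $\varphi$ has been multiplied by $\kappa$, so $P(H',\rho)\ge\min\{1,\kappa\}P(H,\rho)$.

(iii) If $C'$ is live and not mixed, then $\kappa=1/\varphi(C_\nu)$. When $\nu=\rho$, let $\alpha$ be the type of a point in $C'$. Otherwise choose the bit $\alpha$ so that $\rho\alpha$ is not a prefix of $\nu$. In both cases $H'$ supports $\rho\alpha$ and $\nu\notin E(\rho\alpha)$. So $P(H',\rho\alpha)\varphi(C_\nu)$ is a product of the values at $H$ of $m$ distinct blocks of $E(\rho)$, and is at least $P(H,\rho)$.

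By (10), the values of $\kappa$ for the two children sum to at least 1. This proves the claim. The root supports the empty word, with $m=r+1$, and Lemma 3 completes the proof. ∎

### C. Size of chains

**Lemma 5.** For every $\tau\in(0,1]$ there is a chain for $\tau$ in cut form with $2^r$ runs and size between $2^rt$ and $2^r((r+1)ut+2)$. It can be refined to box form, with the size multiplied by at most $rM+1$ in Example 1 and by at most $M+1$ in Example 2.

**Proof.** Let $\pi^1,\dots,\pi^{2^r}$ be the words of length $r$ in increasing order. Put

$$L_0=-\infty,\qquad L_j=V(\pi^{j+1})-\tfrac12\quad(1\le j<2^r),\qquad L_{2^r}=\tau.$$

Let $\theta=1/(8W)$. To *fix a variable to 0* means to split its side into $[0,\theta]$ and $[\theta,1]$ and to continue with the first child. The second child is a *side leaf*. By (4), the variable equals 0 on the relaxation of the first child and 1 on that of the side leaf. Fixing to 1 is defined symmetrically, with the split at $1-\theta$.

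To build $T_j$, put $\pi=\pi^j$ and $\lambda=\pi0$. First fix $s$ to 0. The side leaf is high, since $s=1$ gives $\Phi\ge1$.

Next go through the nonempty prefixes $\nu\alpha$ of $\lambda$ in order of length. If $\alpha=0$, fix all $z^\nu_{0l}$ to 0. If $\alpha=1$, fix all $z^\nu_{gl}$ with $g\ge1$ to 0. By (6), the continuing box then has $e_{\nu\alpha}=0$ on its relaxation. Each new side leaf has $e_{\nu\bar\alpha}=0$ on its relaxation, where $\bar\alpha=1-\alpha$. There are three kinds of leaves.

(i) The final box and the side leaves with $|\nu|=r$ have empty relaxations by (9). They are high.

(ii) If $|\nu|<r$ and $\alpha=0$, then $j<2^r$. Inequality (8) gives $\Phi\ge V(\nu1)-\frac12\ge L_j$ on the relaxation of a side leaf, so the leaf is high.

(iii) If $\alpha=1$, then $j\ge2$. Let $Q$ be the set of words $\rho$ such that $\rho0$ is a prefix of $\nu0$. On the relaxation of a side leaf, $e_\rho=\beta_\rho=0$ for all $\rho\in Q$. Summing (7) gives $\sum_{g,l}y^\rho_{gl}\ge M$ for these $\rho$, and so

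$$\Phi\le-\sum_{\rho\in Q}a_\rho=V(\nu01\cdots1)\le V(\pi)-1<L_{j-1}.\tag{11}$$

The leaf is low.

Thus $T_j$ is a run from $L_{j-1}$ to $L_j$. It has between $t$ and $(r+1)ut+2$ leaves.

For the box form, we refine each leaf of kind (iii).

In Example 1, put $Q'=Q$ and fix to 1 all $y$-variables of the blocks in $Q'$. There are at most $rM$ of them. Since $u=1$, we have $Z^\rho_1=1$ on the relaxation for every $\rho\in Q'$.

In Example 2, the leaf has $z^\nu_{gl}=1$ on its relaxation for a specific $g\ge1$. Put $Q'=\{\nu\}$ and fix to 1 the $M$ variables of group $g$ in block $\nu$.

In both cases, (7) makes the relaxations of the new side leaves empty. Also $-\sum_{\rho\in Q'}a_\rho\le V(\pi)-1$, by (11) in Example 1 and by (5) in Example 2. On the whole remaining box,

$$\Phi\le(1-V_0)\theta-(1-\theta)\sum_{\rho\in Q'}a_\rho\le V(\pi)-1+(2W+1)\theta<V(\pi)-\tfrac12=L_{j-1}.$$

So the box test discards it. ∎

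**Proof of Theorem 3.** In every case $\sigma(\tau)\ge t^{r+1}$ by Lemma 4, and we use the chains of Lemma 5.

(a) Take Example 1 with $r$ fixed and $t\to\infty$. There are $2^r\le k$ runs, and $N=O(t)$.

(b) Take Example 2 with $r$ fixed and $u=\log t\to\infty$. Then $M=4uW=O(\log t)$, so $t\le N=O(t\log^2t)$. Hence $t=\Omega(N/\log^2N)$.

(c) Take Example 1 with $t=2^r$ and $r\to\infty$. Then $\log N\le2r+O(\log r)$, while $\log\sigma(\tau)\ge r^2$.

(d) For the same parameters, $M=r4^r$. The box form therefore has $\log N\le4r+O(\log r)$.

Finally, $n\le1+2^{r+1}((u+1)t+uM)$, there are $O(n)$ constraints, and $N\ge2^rt$. So in all four cases the numbers of variables and constraints are polynomial in $N$. ∎

For instance, Example 1 with $r=10$ and $t=1024$ has a chain in cut form with fewer than $1.2\times10^7$ leaves, while every plain tree has more than $10^{33}$ leaves.

These lower bounds rely on branching only in the original variables, as in [1]. If a new variable equal to the affine objective may be branched on, one can split its range at $L_1,\dots,L_k$ and attach $T_j$ to the part $[L_{j-1},L_j)$. This gives a plain tree with at most $N+1$ leaves.

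Table I collects the results.

**TABLE I. Worst-case value of $\log\sigma(\tau)/\log N$ as $N\to\infty$, lower order terms omitted**

| Setting | Cut form | Box form |
|---|---|---|
| Linear constraints, or no restart | $1$ | $1$ |
| At most $k$ runs, $k$ fixed | $\lfloor\log k\rfloor+1$ | $\lfloor\log k\rfloor+1$ |
| Any number of runs | $\frac14\log N$ | between $\frac1{16}\log N$ and $\frac14\log N$ |
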